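# SECOND-ORDER SUBDIFFERENTIALS AND SUFFICIENT OPTIMALITY CONDITIONS FOR UNIFORMLY SMOOTH FUNCTIONS ON NON-ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an Asplund space, a stationary point of a $C^1$ function is a local minimizer if the Fréchet second-order subdifferential is positive semi-definite around it. We ask whether uniform or Hölder continuity of the gradient can replace the Asplund property. It cannot if the space contains $\ell_1$, or if it is non-Asplund and contains a complemented copy of $\ell_2$. On such a space the test fails for a function whose gradient is Hölder continuous with every exponent less than one. In contrast, the test is valid on every Banach space when the gradient is uniformly continuous and has relatively weakly compact range near the point. We deduce that it is valid for all functions with locally uniformly continuous gradient on Hagler's non-Asplund space $JH$. For this class of functions, it is therefore valid on $JH$ and on $\ell_2$, but not on their product.

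*2020 Mathematics Subject Classification.* 49J52, 49J53, 49K27, 46B20.

*Key words and phrases.* Fréchet second-order subdifferential, sufficient optimality condition, Hölder continuous gradient, Asplund space, smooth variational principle.

## 1. Introduction

Mordukhovich's second-order subdifferentials [17] take over several tasks of the Hessian when a function is not twice differentiable. They describe tilt stability [20], and their positive semi-definiteness recognizes convexity in many classes of functions [3–5, 18, 19]. Chieu, Lee and Yen [6] used them to obtain optimality conditions for $C^1$ functions. That study was continued for constrained problems in [1] and for prox-regular functions on $\mathbb R^n$ in [12]. The sufficient condition in [6, Theorem 4.1] says that a stationary point is a local minimizer if the Fréchet second-order subdifferential is positive semi-definite around it. Unlike the necessary condition in [6, Theorem 3.3], it requires an Asplund space, which excludes $\ell_1$, $L_1[0,1]$, $L_\infty[0,1]$ and $C[0,1]$.

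In the first-order Fréchet calculus this requirement is unavoidable [8]. A non-Asplund space carries a rough norm [14], whose negative has no $\varepsilon$-subgradients for small $\varepsilon>0$. In the second-order theory, however, one differentiates functions of the special form $\langle\nabla\varphi(\cdot),u\rangle$. If $\nabla\varphi$ is uniformly continuous, these are uniform limits of $C^1$ functions. By Ekeland's principle, they then have $\varepsilon$-subgradients on a dense set for every $\varepsilon>0$, in any Banach space. The usual obstruction is thus absent, which raises a question that we have not found in the literature: *can uniform or Hölder continuity of the gradient replace the Asplund property in the sufficient condition?*

The answer depends on the space. We prove that the condition is sufficient on any Banach space if the gradient is uniformly continuous and has relatively weakly compact range near the point (Theorem 3.1). On Hagler's non-Asplund space $JH$, local uniform continuity of the gradient is enough (Theorem 3.5). Our main result, Theorem 4.1, goes in the opposite direction. If the space contains $\ell_1$, or is non-Asplund with a complemented copy of $\ell_2$, the condition fails to be sufficient for a function whose gradient has modulus of continuity $O(r\log^{10}(1/r))$. Consequently, on Banach lattices no Hölder exponent below one allows the Asplund assumption to be relaxed. Lipschitz gradients are not covered by this counterexample, and the limiting second-order subdifferential is not considered here.

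Section 2 fixes the terminology and states the known results that we use. Section 3 contains the sufficient conditions, and Section 4 the counterexample and its consequences.

## 2. Preliminaries

All Banach spaces are real, and $\mathbb B_r(x)$ denotes a closed ball. A space *contains* another one if it has a subspace isomorphic to it. It is *Asplund* if each of its separable subspaces has a separable dual.

Let $\varphi:X\to\mathbb R$ be $C^1$ and let $x,u\in X$. The *Fréchet second-order subdifferential* $\widehat\partial^2\varphi(x)(u)$ consists of all $z\in X^*$ such that

$$\limsup_{h\to0}\frac{\langle z,h\rangle-\langle\nabla\varphi(x+h)-\nabla\varphi(x),u\rangle}{\|h\|+\|\nabla\varphi(x+h)-\nabla\varphi(x)\|}\le0;\tag{2.1}$$

see [6, 17]. This relation is unaffected by equivalent renorming, by adding a continuous linear functional to $\varphi$, and by changing the signs of $\varphi$ and $u$ together. If $\Theta$ is Fréchet differentiable and $x$ is a local minimizer of $\langle\nabla\varphi(\cdot),u\rangle+\Theta$, then (2.1) gives

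$$-\nabla\Theta(x)\in\widehat\partial^2\varphi(x)(u).\tag{2.2}$$

**Definition 2.1.** The map $\widehat\partial^2\varphi(x)$ is *positive semi-definite* if $\langle z,u\rangle\ge0$ for all $u\in X$ and $z\in\widehat\partial^2\varphi(x)(u)$. We say that *the second-order test is valid* for a class of $C^1$ functions on $X$ if the following holds for each $\varphi$ in the class. Whenever $\nabla\varphi(\bar x)=0$ and $\widehat\partial^2\varphi(x)$ is positive semi-definite for all $x$ near $\bar x$, the point $\bar x$ is a local minimizer of $\varphi$.

We shall use the following facts.

**(F1)** If $M\subset X^*$ is relatively weakly compact, there are a reflexive space $Z$ with Fréchet differentiable squared norm and a bounded linear operator $A:X\to Z$ such that $|\langle x^*,h\rangle|\le\|Ah\|$ for all $x^*\in M$ and $h\in X$. This follows by duality from the factorization theorem of [7], together with the renorming theorem of [23].

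**(F2)** A space has *property* (S) if every normalized weakly null sequence has a subsequence equivalent to the unit vector basis of $c_0$. In that case there is $C_0$ such that every weakly null sequence in $\mathbb B_r(0)$ has a subsequence $(y_n)$ with

$$\Big\|\sum_n\alpha_ny_n\Big\|\le C_0r\max_n|\alpha_n|\tag{2.3}$$

for all finitely supported $(\alpha_n)$ [13]. Hagler's space $JH$ is separable, has nonseparable dual, has property (S), and does not contain $\ell_1$ [10].

**(F3)** If a $C^1$ function on $c_0$ has locally uniformly continuous gradient, then every point has a neighborhood on which the gradient has relatively compact range [11].

**(F4)** A subspace $V\subset X^*$ of countably infinite dimension has an algebraic basis $(t_i)$ with $\|t_i\|=1$ for which there are $v_i\in X$ satisfying $\langle t_j,v_i\rangle=\delta_{ij}$. Indeed, two spaces of countable dimension in separating duality have dual bases [15]. Apply this to $V$ and a countable-dimensional subspace of $X$ separating its points, taken modulo the annihilator of $V$.

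## 3. Sufficient Optimality Conditions

The first theorem places no restriction on the space.

**Theorem 3.1.** *Let $X$ be a Banach space, $\varphi:X\to\mathbb R$ a $C^1$ function, and $U$ an open ball. Suppose that $\nabla\varphi$ is uniformly continuous on $U$ and that $\nabla\varphi(U)$ is relatively weakly compact. If $\widehat\partial^2\varphi(x)$ is positive semi-definite for all $x\in U$, then $\varphi$ is convex on $U$. In particular, every stationary point in $U$ is a local minimizer.*

The proof uses a variational principle, obtained by an iteration of Borwein–Preiss type [2]. For convex functions, the idea of moving the Asplund assumption from the space to the function appears in [22].

Let $A:X\to Z$ be as in (F1), and put $[h]:=\|Ah\|$. Call a function *$A$-continuous* on a set if it is bounded there and uniformly continuous for the seminorm $[\cdot]$.

**Lemma 3.2.** *Let $D\subset X$ be bounded, closed and convex, and let $x_0\in\operatorname{int}D$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If $G$ is $A$-continuous on $D$ and $G(x_0)\le\inf_DG+\delta$, then $G+\phi$ attains its minimum over $D$ at an interior point, for some Fréchet differentiable $\varepsilon$-Lipschitz function $\phi$.*

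*Proof.* For $\lambda>0$, set

$$\phi_\lambda(h):=\inf_{v\in X}\big(\|v\|+\lambda[h-v]^2\big).$$

This function is nonnegative and $1$-Lipschitz, and it vanishes at $0$. It equals $\Phi\circ A$, where $\Phi(\zeta):=\inf_v(\|v\|+\lambda\|\zeta-Av\|^2)$. Since $\Phi$ is convex and $0\le\Phi\le\lambda\|\cdot\|^2$, it is Lipschitz on bounded sets. So $\phi_\lambda$ is $A$-continuous on bounded sets.

Fix $\zeta\in Z$. By reflexivity and Mazur's lemma, the infimum defining $\Phi(\zeta)$ has a minimizing sequence for which $Av_n\to\zeta'$ in norm and $\|v_n\|\to\beta$. Then $\Phi\le\beta+\lambda\|\cdot-\zeta'\|^2$, with equality at $\zeta$. A continuous convex function with such a majorant is Fréchet differentiable at $\zeta$. Hence $\phi_\lambda$ is Fréchet differentiable.

Choose $R>0$ with $\mathbb B_{3R}(x_0)\subset D$, and $M\ge1$ with $MR\ge\operatorname{diam}D$. Suppose that $H$ is $A$-continuous on $D$, that $y\in\mathbb B_R(x_0)$ and $\eta>0$, and that $H+\eta\|\cdot-y\|\ge H(y)$ on $D$. We claim that, for each $\delta'>0$ and all large $\lambda$,

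$$H(x)+M\eta\,\phi_\lambda(x-y)\ge H(y)-\delta'\qquad\forall x\in D.\tag{3.1}$$

Take $v\in X$ and put $S:=\|v\|+\lambda[x-y-v]^2$. If $S\ge R$, then $M\eta S\ge\eta\|x-y\|$. If $S<R$, then $y+v\in D$ and $[x-y-v]\le\sqrt{R/\lambda}$. For large $\lambda$, independently of $x$ and $v$, this gives

$$H(x)\ge H(y+v)-\delta'\ge H(y)-\eta S-\delta'.$$

Taking the infimum over $v$ proves (3.1).

Now put $\eta_k:=2^{-k}\varepsilon/M$ and $\delta_{k-1}:=2^{-k}R\eta_k$ for $k\ge1$. Let $\delta:=\delta_0$ and $G_0:=G$. Suppose that $G_{k-1}(x_{k-1})\le\inf_DG_{k-1}+\delta_{k-1}$. Ekeland's principle provides $x_k$ with $\|x_k-x_{k-1}\|\le2^{-k}R$ that minimizes $G_{k-1}+\eta_k\|\cdot-x_k\|$ on $D$. By (3.1), for some $\lambda_k$ the $A$-continuous function

$$G_k:=G_{k-1}+2^{-k}\varepsilon\,\phi_{\lambda_k}(\cdot-x_k)$$

satisfies $G_k(x_k)\le\inf_DG_k+\delta_k$.

The sum $\phi$ of the added terms is $\varepsilon$-Lipschitz. It is Fréchet differentiable because their Lipschitz constants are summable. Since $G_k\to G+\phi$ uniformly on $D$, the point $\lim x_k\in\mathbb B_R(x_0)$ minimizes $G+\phi$. □

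*Proof of Theorem 3.1.* Suppose that $\varphi$ is not convex on $U$. Then there are $a,b\in U$ with $g(b)<g(a)$, where $u:=b-a$ and $g:=\langle\nabla\varphi(\cdot),u\rangle$. Choose $t\in X^*$ with $\langle t,u\rangle=1$, put $Ph:=h-\langle t,h\rangle u$, and apply (F1) to $\nabla\varphi(U)\cup\{t\}$. For small $R>0$, the set

$$D:=\{x\mid0\le\langle t,x-a\rangle\le1,\ \|P(x-a)\|\le R\}$$

has positive distance from $X\setminus U$. By the mean value theorem, $|\varphi(x)-\varphi(y)|\le[x-y]$ on $U$. The quotients $(\varphi(\cdot+su)-\varphi)/s$ converge to $g$ uniformly on $D$ as $s\to0$. Hence $g$ is $A$-continuous on $D$.

Pick $s_0\in(0,1)$ with $g(a+s_0u)<g(a)$, and let $\eta(s):=\gamma s+\Gamma\max\{s-s_0,0\}^2$. For small $\gamma>0$ and large $\Gamma>0$, the function $g(a+su)+\eta(s)$ is smaller at $s_0$ than at $0$ and at $1$. It therefore attains its minimum over $[0,1]$ at some $s_1\in(0,1)$.

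Let $\delta$ be given by Lemma 3.2 for $x_0:=a+s_1u$ and $\varepsilon:=\gamma/(2\|u\|)$. The function

$$G(x):=g(x)+\eta(\langle t,x-a\rangle)+\Lambda[P(x-a)]^2$$

is $A$-continuous on $D$. For $x\in D$, the point $x-P(x-a)$ lies on the segment from $a$ to $b$. Comparing the values of $g$ at these two points, we obtain $G(x_0)\le\inf_DG+\delta$ for large $\Lambda$.

Lemma 3.2 and (2.2) now give $x\in U$ and $z\in\widehat\partial^2\varphi(x)(u)$. Since $Pu=0$ and $\eta'\ge\gamma$, we have $\langle z,u\rangle\le-\gamma+\varepsilon\|u\|<0$, a contradiction. □

**Example 3.3.** Let $X$ be $L_\infty[0,1]$ or $C[0,1]$, and let

$$\varphi(x):=J(Bx)+\int_0^1F(s,x(s))\,ds.$$

Suppose that $B$ is a weakly compact linear operator, $J$ has locally uniformly continuous gradient, and $F$ and its partial derivative in the second variable are continuous. Then the two assumptions on $\nabla\varphi$ in Theorem 3.1 hold near every point. Indeed, $B^*$ is weakly compact, and the gradient of the integral term is locally uniformly continuous and locally bounded in $L_2$.

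Uniform continuity cannot be omitted from Theorem 3.1.

**Example 3.4.** On $\ell_1$, with coordinates $x_0,x_1,\dots$, let $\varphi(x):=\sum_{n\ge1}x_n\sin(nx_0)/n$. The gradient

$$\nabla\varphi(x)=\Big(\sum_{n\ge1}x_n\cos(nx_0),\ \sin x_0,\ \tfrac12\sin2x_0,\dots\Big)$$

is continuous and maps bounded sets to relatively compact sets. The origin is stationary but is not a local minimizer.

Let $z\in\widehat\partial^2\varphi(x)(u)$, suppose that $u_0\ne0$, and fix $r>0$. Choose $r_n=\pm r$ with $\langle z,r_ne_n\rangle\ge0$, and then $|s_n|\le2\pi/n$ with $r_n\cos n(x_0+s_n)=-r\operatorname{sgn}u_0$. For $h=s_ne_0+r_ne_n$, the quotient in (2.1) is at least $|u_0|/2+o(1)$ as $n\to\infty$. This is impossible for small $r$, so $u_0=0$. Taking $h=su$ in (2.1) now gives $\langle z,u\rangle=0$. Thus $\widehat\partial^2\varphi(x)$ is positive semi-definite for every $x$.

On some non-Asplund spaces the compactness assumption is automatic.

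**Theorem 3.5.** *Suppose that $X$ has property* (S) *and does not contain $\ell_1$. Then the second-order test is valid for all $C^1$ functions on $X$ with locally uniformly continuous gradient. This applies, in particular, to $X=JH$.*

*Proof.* Let $\varphi$ be such a function and let $x_0\in X$. By Theorem 3.1, it suffices to show that $\nabla\varphi(\mathbb B_r(x_0))$ is relatively compact for some $r>0$. Suppose not, and choose $r_0$ so that this set is bounded for $r=r_0$.

Fix $r\le r_0$. There are $c_r>0$ and points $x_n\in\mathbb B_r(x_0)$, $n\ge1$, such that each $\nabla\varphi(x_n)$ has distance greater than $c_r$ from the span of its predecessors. Hence there are $v_n\in\mathbb B_1(0)$ with

$$\langle\nabla\varphi(x_n),v_n\rangle>c_r,\qquad\langle\nabla\varphi(x_j),v_n\rangle=0\quad(1\le j<n).$$

By Rosenthal's $\ell_1$ theorem, we may assume that $(x_n)$ and $(v_n)$ are weakly Cauchy. Then $h_n:=r(v_n-v_{n+1})$ is weakly null, and $\langle\nabla\varphi(x_n),h_n\rangle>rc_r$. Pass to a subsequence of the pairs $(x_n,h_n)$ so that $(h_n)$ satisfies (2.3) with $2r$ in place of $r$.

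Consider the increasing sequences $(n_j)$ for which $(x_{n_{2j}}-x_{n_{2j-1}})_j$ satisfies the same estimate. They form a closed set, and by (F2) every increasing sequence has a subsequence in this set. By the Galvin–Prikry theorem [9], some sequence has all its subsequences in the set. We may thus assume that both $(x_{2j}-x_{2j-1})_{j\ge1}$ and $(x_{2j+1}-x_{2j})_{j\ge1}$ satisfy the estimate. Therefore

$$S_r(\xi,\eta):=\sum_{n\ge1}\xi_n(x_n-x_{n-1})+\sum_{n\ge1}\eta_nh_n$$

defines an operator $c_0\times c_0\to X$ of norm at most $(6C_0+1)r$. Each $x_n-x_0$ is the image of a unit vector.

Identify $c_0$ with the $c_0$-sum of countably many copies of $c_0\times c_0$. Put $r_k:=2^{-k}r_0$ and

$$F(\zeta^1,\zeta^2,\dots):=\varphi\Big(x_0+\sum_kk\,S_{r_k}\zeta^k\Big).$$

The gradient of $F$ is locally uniformly continuous. For all $k$ and $n$, there is a point of norm $1/k$ at which the partial derivative of $F$ in the coordinate $\eta_n$ of $\zeta^k$ exceeds $kr_kc_{r_k}$. So none of the sets $\nabla F(\mathbb B_{1/k}(0))$ is relatively compact in $\ell_1$, contrary to (F3). □

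## 4. Counterexamples with Hölder Continuous Gradients

Write $\omega_N(r):=r\log^N(e+1/r)$ for $r>0$, and $\omega_N(0):=0$.

**Theorem 4.1.** *Suppose that the Banach space $X$ contains $\ell_1$, or that it is non-Asplund and contains a complemented copy of $\ell_2$. Then there is a $C^1$ function $\varphi:X\to\mathbb R$ with the following properties.*

(i) *The gradient is bounded, and $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le C\omega_{10}(\|x-y\|)$ for some $C$ and all $x,y$. In particular, it is Hölder continuous with every exponent $\alpha\in(0,1)$.*

(ii) *One has $\langle z,u\rangle=0$ whenever $x,u\in X$ and $z\in\widehat\partial^2\varphi(x)(u)$. If $X$ is separable, then $\widehat\partial^2\varphi(x)(u)=\emptyset$ for all $x\in X$ and $u\in X\setminus\{0\}$.*

(iii) *The origin is stationary but is not a local minimizer.*

The function will have two parts. A sum of one-dimensional zigzags confines the nontrivial solutions of (2.1) to countably many hyperplanes. On each hyperplane, a further term makes the transversal derivative nowhere subdifferentiable or superdifferentiable.

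After an equivalent renorming, $X$ has closed subspaces $Y,E$ and functionals $e_\nu^*\in X^*$, $\nu\in\mathbb N$, such that:

- $Y$ is separable, $Y^*$ is not, and $\|y+e\|\ge\|y\|$ for $y\in Y$ and $e\in E$;
- $E$ has a normalized basis $(e_\nu)$ biorthogonal to $(e^*_\nu)$, and each $e^*_\nu$ vanishes on $Y$;
- $\sum_\nu\langle e_\nu^*,x\rangle^2\le\|x\|^2$ for all $x\in X$.

If $X=X_1\oplus\ell_2$ is non-Asplund, then so is $X_1$, and we take $E=\ell_2$ and a suitable $Y\subset X_1$. If $X$ contains $\ell_1$, renorm it so that the copy is isometric, and split this copy as $Y\oplus_1E$ along two infinite sets of coordinates. Map $Y$ to zero and $e_\nu$ to the $\nu$th Rademacher function. As $L_\infty[0,1]$ is $1$-injective, this map extends to a contraction $X\to L_\infty[0,1]$. Its Rademacher coefficients are the required $e_\nu^*$.

The next lemma is a version of the classical constructions of roughness in [14, 21].

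**Lemma 4.2.** *There is a sequence $(\sigma_n)_{n\ge0}$ in the unit ball of $E^\perp$, with each term repeated infinitely often, such that $p(x):=\sup_n\langle\sigma_n,x\rangle$ has the following property. For all $x\in X$, $r>0$ and finite $F\subset X^*$, there is $f\in Y$ annihilated by $F$ with*

$$\|f\|\le1,\qquad p(x+rf)\ge p(x)+r/6.$$

*Proof.* Choose an uncountable set $B$ in the unit ball of $Y^*$ with pairwise distances at least $1/2$. This ball is compact and metrizable in the weak\* topology. After removing countably many points, we may assume that every weak\* open set meeting $B$ contains uncountably many of its points. Let $\Delta$ be the weak\* closure of $B$.

Every member of $\Delta$ extends to a member of the unit ball of $E^\perp$. By Zorn's lemma, that ball has a minimal weak\* compact subset $\Sigma$ whose set of restrictions to $Y$ is $\Delta$. Choose extensions in $\Sigma$ of a countable dense subset of $\Delta$, and list them with infinite repetition as $(\sigma_n)$.

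Put $\bar p(x):=\max_{\sigma\in\Sigma}\langle\sigma,x\rangle$ and let $\varepsilon>0$. By minimality, the restrictions of $\{\sigma\in\Sigma\mid\langle\sigma,x\rangle\le\bar p(x)-\varepsilon\}$ miss a nonempty open set $V\subset\Delta$. So $\langle\sigma,x\rangle>\bar p(x)-\varepsilon$ whenever $\sigma\in\Sigma$ and $\sigma|_Y\in V$. In particular, $p=\bar p$.

Only finitely many points of $B$ lie within distance $1/5$ of the finite-dimensional space $\operatorname{span}F|_Y$. Hence there are $b\in B\cap V$ and $f\in Y$, annihilated by $F$, with $\|f\|\le1$ and $\langle b,f\rangle>1/5$. An extension of $b$ in $\Sigma$ gives $p(x+rf)\ge p(x)-\varepsilon+r/5$. Take $\varepsilon=r/30$. □

Let $\mathcal F$ be the countable family of all $\sigma_n$ and $e^*_\nu$. If $X$ is separable, add countably many members of $E^\perp$ that separate the points of $X/E$. In that case $\mathcal F$ separates the points of $X$.

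For $J\subset\mathbb N$, a *$J$-sequence* is a sequence $(h_l)$ in $Y+\overline{\operatorname{span}}\{e_\nu\mid\nu\in J\}$ such that each member of $\mathcal F$ vanishes at $h_l$ for all large $l$.

The main step is to construct a function that has no Fréchet supergradient but is rapidly approximated by smooth functions. Below, $C$ denotes absolute constants, which may change from line to line.

**Lemma 4.3.** *For each infinite $J\subset\mathbb N$, there are $C^\infty$ functions $g_0=0,g_1,g_2,\dots$ on $X$, converging uniformly to a function $m$, with the following properties.*

(a) *For $k\ge1$, one has $|g_k-g_{k-1}|\le C2^{-k}$, $\|\nabla g_k\|\le Ck^3$ and $\|\nabla^2g_k\|\le Ck^62^k$.*

(b) *For all $x$ and $k$, there is $N$ such that $g_k(\cdot+h)=g_k$ near $x$ whenever $h$ is annihilated by $\sigma_0,\dots,\sigma_N$ and by all $e_\nu^*$ with $\nu\in J$.*

(c) *For all $x\in X$ and $z\in X^*$, there are $c>0$ and arbitrarily small $r>0$ for which some $J$-sequence $(h_l)$ in $\mathbb B_r(0)$ satisfies*

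$$m(x+h_l)-m(x)-\langle z,h_l\rangle\ge cr\qquad\forall l.$$

*Proof.* Relabel $J$ as $\{(k,n)\mid k,n\ge1\}$. Put

$$a_k:=2^{-k}\quad(k\ge0),\qquad\rho_k:=a_k/k^2,\quad\kappa_k(s):=a_k\arctan(s/a_k)\quad(k\ge1).$$

*Step 1: weights.* Fix a $C^\infty$ function $\chi$ with $\chi(s)=0$ for $|s|\le1$ and $\chi(s)=\pi/2$ for $|s|\ge2$. Set $\vartheta_{k,n}(x):=\chi(\langle e^*_{k,n},x\rangle/\rho_k)$ and

$$\lambda_{k,0}:=\prod_{i\ge1}\cos^2\vartheta_{k,i},\qquad\lambda_{k,n}:=\sin^2\vartheta_{k,n}\prod_{i>n}\cos^2\vartheta_{k,i}\quad(n\ge1).$$

Given $x$ and $k$, there is $N$ such that $|\langle e^*_{j,n},x\rangle|<\rho_k/2$ for $j\le k$ and $n>N$. The corresponding $\vartheta_{j,n}$ and $\lambda_{j,n}$ vanish on $\mathbb B_{\rho_k/2}(x)$. Thus $(\lambda_{k,n})_{n\ge0}$ is a smooth, locally finite partition of unity.

Let primes denote derivatives along a unit vector of $X$. We claim that

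$$\sum_n|\lambda_{k,n}'|\le C\rho_k^{-1},\qquad\sum_n|\lambda''_{k,n}|\le C\rho_k^{-2}.\tag{4.1}$$

Omit the index $k$, and consider the Euclidean unit vector

$$\xi:=\bigotimes_{n=1}^N(\cos\vartheta_n,\sin\vartheta_n).$$

Group its coordinates by the last position at which the sine is chosen. Each $\lambda_n$ is the sum of the squares in one group. The two sums in (4.1) are therefore at most $2|\xi'|$ and $2|\xi'|^2+2|\xi''|$.

For $S\subset\{1,\dots,N\}$, let $\xi^S$ be obtained by rotating the factors with indices in $S$ through $\pi/2$. These vectors are orthonormal, and

$$\xi'=\sum_n\vartheta_n'\xi^{\{n\}},\qquad\xi''=\sum_n\vartheta_n''\xi^{\{n\}}-\sum_n(\vartheta_n')^2\xi+2\sum_{i<n}\vartheta'_i\vartheta'_n\xi^{\{i,n\}}.$$

The inequality $\sum_\nu\langle e^*_\nu,h\rangle^2\le\|h\|^2$ bounds both $\sum(\vartheta_n')^2$ and $\sum|\vartheta_n''|$ by $C\rho_k^{-2}$. This proves (4.1).

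*Step 2: construction and estimates.* Put $g_0:=0$ and $\Psi_0(x,s):=\arctan s$. For $k\ge1$, define

$$\begin{aligned}g_k(x)&:=\sum_{n\ge0}\lambda_{k,n}(x)\,\Psi_{k-1}(x,\langle\sigma_n,x\rangle),\\\Psi_k(x,s)&:=g_k(x)+\kappa_k\big(\Psi_{k-1}(x,s)-g_k(x)\big).\end{aligned}$$

Then $0<\partial_s\Psi_k\le1$ and $|\Psi_k-g_k|\le2a_k$. Hence $|g_{k+1}-g_k|\le2a_k$, and $g_k$ converges uniformly to a function $m$.

With $N$ as in Step 1, induction on the level shows that

$$g_k(\cdot+h)=g_k\quad\text{and}\quad\Psi_k(\cdot+h,s)=\Psi_k(\cdot,s)\quad\text{near }x,\text{ for all }s,\tag{4.2}$$

whenever $h$ is annihilated by $\sigma_0,\dots,\sigma_N$ and by all $e^*_{j,n}$ with $j\le k$. This gives (b).

The functions $b_{k,n}(x):=\Psi_k(x,\langle\sigma_n,x\rangle)$ satisfy

$$g_k=\sum_n\lambda_{k,n}b_{k-1,n},\qquad b_{k,n}=g_k+\kappa_k(b_{k-1,n}-g_k).$$

Let $L_k$ be the supremum of $|g_k'|$ and $|b_{k,n}'|$ over all $n$, all points and all unit directions. Define $Q_k$ likewise for second derivatives. Then $L_0,Q_0\le1$.

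We differentiate the two formulas, using (4.1) and the relations

$$\sum_n\lambda'_{k,n}=\sum_n\lambda''_{k,n}=0,\qquad|b_{k-1,n}-g_{k-1}|\le4a_k.$$

The first derivative of $\kappa_k$ lies in $(0,1]$, and its second derivative is bounded by $a_k^{-1}$. We obtain

$$L_k\le L_{k-1}+C\frac{a_k}{\rho_k},\qquad Q_k\le Q_{k-1}+C\Big(\frac{L_{k-1}}{\rho_k}+\frac{a_k}{\rho_k^2}+\frac{(L_{k-1}+L_k)^2}{a_k}\Big).$$

Thus $L_k\le Ck^3$ and $Q_k\le Ck^62^k$. By polarization, (a) follows.

*Step 3: small displacements that raise $m$.* Put $p_k(x):=\Psi_k(x,p(x))$ and $\gamma_k:=p_{k-1}-g_k$. Since $\Psi_{k-1}$ increases in $s$, we have $\gamma_k\ge0$. Moreover,

$$0\le p_{k-1}-p_k=\gamma_k-\kappa_k(\gamma_k)\le\gamma_k.\tag{4.3}$$

So $p_k$ decreases to $m$.

Given $y\in X$ and $k,l\ge1$, choose for each $j>k$ an index $n_j\ge l$ such that

$$\langle\sigma_{n_j},y\rangle\ge p(y)-\rho_j,\qquad|\langle e^*_{j,n},y\rangle|\le\rho_j\quad\forall n\ge n_j.$$

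Let $d=d(y,k,l):=\sum_{j>k}3\rho_je_{j,n_j}$. Adding $d$ changes neither $p$ nor the values of the $\sigma_n$. For $j>k$ we have $\lambda_{j,n_j}(y+d)=1$, and therefore $\gamma_j(y+d)\le\rho_j$. Also, $p_k(y+d)=p_k(y)$ by (4.2). Summing (4.3) over the levels beyond $k$ gives

$$m(y+d)\ge p_k(y)-2\rho_{k+1},\qquad\text{while}\quad\|d\|\le6\rho_{k+1}.\tag{4.4}$$

Because $n_j\ge l$, the vectors $d(y_l,k,l)$ form a $J$-sequence for any choice of points $y_l$.

*Step 4: proof of* (c). Fix $x$ and $z$.

*Case 1: the sequence $(p_k(x)-m(x))/\rho_{k+1}$ is unbounded.* Take $h_l:=d(x,k,l)$ and $r:=6\rho_{k+1}$. By (4.4), the inequality in (c) holds with $c=1$ for infinitely many $k$.

*Case 2: this sequence is bounded.* Put $\tau_k:=\gamma_k(x)/a_k$. Since $p_k\ge m$, (4.3) gives $\tau_k-\arctan\tau_k=O(k^{-2})$. Hence $\tau_k=O(k^{-2/3})$, and $\sum\tau_k^2<\infty$.

For $s\in[p(x),p(x)+a_k]$ and $1\le j\le k$, we have

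$$0\le\Psi_{j-1}(x,s)-g_j(x)\le\gamma_j(x)+a_k.$$

The chain rule yields

$$\partial_s\Psi_k(x,s)\ge\frac1{1+s^2}\prod_{j=1}^k\frac1{1+(\tau_j+2^{j-k})^2}\ge\frac{\exp(-3-2\sum_j\tau_j^2)}{1+(|p(x)|+1)^2}=:c_1,$$

where $c_1>0$ does not depend on $k$.

Fix $k$, and take $N$ as in (4.2). By Lemma 4.2, choose $f_l\in Y$ with $\|f_l\|\le1$ and $p(x+a_kf_l)\ge p(x)+a_k/6$. We require it to be annihilated by $z$, by $\sigma_0,\dots,\sigma_N$, and by the first $l$ members of $\mathcal F$. Then (4.2) gives

$$p_k(x+a_kf_l)=\Psi_k\big(x,p(x+a_kf_l)\big)\ge m(x)+c_1a_k/6.$$

The vectors $h_l:=a_kf_l+d(x+a_kf_l,k,l)$ form a $J$-sequence in $\mathbb B_{2a_k}(0)$. By (4.4),

$$m(x+h_l)-m(x)-\langle z,h_l\rangle\ge c_1a_k/6-(2+6\|z\|)\rho_{k+1}.$$

Since $\rho_{k+1}=o(a_k)$, assertion (c) holds with $c=c_1/24$ and $r=2a_k$ for all large $k$. □

The last ingredient is a zigzag function of Bolzano's type.

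**Lemma 4.4.** *There is a function $w:\mathbb R\to[0,1]$ such that $|w(\tau)-w(\tau')|\le C\omega_{10}(r)$ whenever $|\tau-\tau'|\le r$, and*

$$\limsup_{s\to0}\frac{\theta\,(w(\tau+s)-w(\tau))}{\omega_7(|s|)}=+\infty\qquad\forall\tau\notin\mathbb Q,\ \theta=\pm1.\tag{4.5}$$

*Proof.* Put $\delta_k:=\prod_{j=1}^k(j+12)^{-1}$ and $\eta_k:=\prod_{j=1}^k(j+2)^{-1}$, with $\delta_0=\eta_0=1$. Then $\eta_k/\delta_k$ lies between two positive multiples of $k^{10}$ for $k\ge1$. Call the intervals between consecutive points of $\delta_k\mathbb Z$ the *$k$-cells*.

We construct functions $w_k$ that are affine on each $k$-cell, with increment $\pm\eta_k$. Start with $w_0(\tau):=\operatorname{dist}(\tau,2\mathbb Z)$. On each $(k-1)$-cell, keep the endpoint values of $w_{k-1}$. Going from the endpoint with the smaller value, let $w_k$ make $k+12$ steps of height $\eta_k$: one up, then five pairs up and down, and then $k+1$ up. Every value at an interior node lies between the endpoint values, at distance at least $\eta_k$ from both.

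The limit $w$ agrees with $w_k$ on $\delta_k\mathbb Z$ and stays between its endpoint values on each $k$-cell. If $|\tau-\tau'|\le r$ and $\delta_k\le r<\delta_{k-1}$, then

$$|w(\tau)-w(\tau')|\le r\eta_k/\delta_k+2\eta_k\le Ck^{10}r\le C\omega_{10}(r).$$

For $r\ge1$ the bound is immediate.

Let $\tau$ be irrational. Let $\tau_k$ be the endpoint of the $k$-cell containing $\tau$ at which $\theta w$ is larger. These points are rational and tend to $\tau$, so $\tau_{k+1}\ne\tau_k$ infinitely often. For such $k$,

$$\theta w(\tau)\le\theta w(\tau_{k+1})\le\theta w(\tau_k)-\eta_{k+1}.$$

Now $|\tau_k-\tau|\le\delta_k$, the ratio $\eta_{k+1}/\delta_k$ has order $k^9$, and $\log(1/\delta_k)=O(k\log k)$. This proves (4.5). □

*Proof of Theorem 4.1.* Take $(t_i)$ and $(v_i)$ from (F4) for $V=\operatorname{span}\mathcal F$. To the triples $\mu=(i,q,\theta)\in\mathbb N\times\mathbb Q\times\{-1,1\}$, assign pairwise disjoint infinite sets $J_\mu\subset\mathbb N$ and numbers $c_\mu>0$ with $\sum c_\mu=1$. Let $g^\mu_k$ and $m^\mu$ be given by Lemma 4.3 for $J_\mu$. Define

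$$\psi_\mu(x):=\theta\sum_{k\ge1}2^{-k}\sin\big(2^k(\langle t_i,x\rangle-q)\big)\,\big(g_k^\mu(x)-g^\mu_{k-1}(x)\big).$$

By Lemma 4.3(a), the $k$th term has gradient bounded by $Ck^32^{-k}$ and second derivative bounded by $Ck^6$. Hence $\psi_\mu$ is $C^1$, and its gradient is bounded uniformly in $\mu$. The modulus of continuity of that gradient is at most

$$C\sum_kk^6\min\{r,2^{-k}\}\le C\omega_7(r).\tag{4.6}$$

On the hyperplane associated with $\mu$, the gradient series telescopes:

$$\nabla\psi_\mu(x)=\theta\,m^\mu(x)\,t_i\qquad\text{if }\langle t_i,x\rangle=q.\tag{4.7}$$

Let $W(\tau):=\int_0^\tau w(s)\,ds$, and set

$$\varphi_0(x):=\sum_i2^{-i}W(\langle t_i,x\rangle)+\sum_\mu c_\mu\psi_\mu(x).$$

Lemma 4.4 and (4.6) show that $\varphi_0$ satisfies (i).

Let $z\in\widehat\partial^2\varphi_0(x)(u)$. We claim that $\langle t_i,u\rangle=0$ for all $i$. Otherwise, after multiplying $(z,u)$ by a positive number, we have $\langle t_i,u\rangle=-\theta$ for some $i$ and some $\theta=\pm1$. Write $q:=\langle t_i,x\rangle$ and $\Delta(h):=\nabla\varphi_0(x+h)-\nabla\varphi_0(x)$.

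*Case 1: $q$ is irrational.* By (4.5), there are $s_n\to0$ such that $\beta_n:=\theta(w(q+s_n)-w(q))$ is positive and $\omega_7(|s_n|)=o(\beta_n)$. Biorthogonality and (4.6) give

$$\Delta(s_nv_i)=2^{-i}\theta\beta_nt_i+o(\beta_n),\qquad\|s_nv_i\|=o(\beta_n).$$

The quotient in (2.1) therefore tends to $1$ along $h=s_nv_i$, a contradiction.

*Case 2: $q$ is rational.* Put $\mu:=(i,q,\theta)$. Apply Lemma 4.3(c) to $m^\mu$, the point $x$ and the functional $-z/c_\mu$. This gives $c>0$, arbitrarily small $r>0$, and corresponding $J_\mu$-sequences $(h_l)$ in $\mathbb B_r(0)$. With $\beta_l:=c_\mu(m^\mu(x+h_l)-m^\mu(x))$, we have

$$\beta_l+\langle z,h_l\rangle\ge c_\mu cr.\tag{4.8}$$

Fix one such $r$, and consider any term of the series for $\nabla\varphi_0$ that does not belong to $\psi_\mu$. Each $t_j$ eventually vanishes at $h_l$, and the sets $J_{\mu'}$ are disjoint. By Lemma 4.3(b), that term takes the same value at $x+h_l$ and at $x$ for all large $l$. The terms have summable bounds, so (4.7) yields

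$$\Delta(h_l)=\theta\beta_lt_i+o(1)\qquad(l\to\infty).$$

Let $\varepsilon\in(0,1)$. If $r$ is small enough, (2.1) implies

$$\beta_l+\langle z,h_l\rangle\le\varepsilon(r+|\beta_l|)+o(1).$$

By (4.8), $|\beta_l|\le\beta_l+\langle z,h_l\rangle+\|z\|r$. Letting $l\to\infty$, we obtain $(1-\varepsilon)c_\mu c\le\varepsilon(1+\|z\|)$. This is false for small $\varepsilon$, and the claim is proved.

Thus $u$ is annihilated by $\mathcal F$. If $X$ is separable, then $u=0$. In general, Lemma 4.3(b) shows that $\varphi_0(\cdot+su)=\varphi_0$ for all real $s$. Hence $\Delta(su)=0$, and (2.1) gives $\langle z,u\rangle=0$. So $\varphi_0$ satisfies (ii).

Both functions $\pm(\varphi_0-\langle\nabla\varphi_0(0),\cdot\rangle)$ satisfy (i) and (ii) and are stationary at the origin. If the origin were a local minimizer of both, then $\varphi_0$ would be affine near it. This would give $0\in\widehat\partial^2\varphi_0(0)(v_1)$, contrary to the claim. One of the two functions therefore satisfies (iii). □

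Theorem 4.1 shows that weak compactness cannot be omitted from Theorem 3.1. It also leads to a complete answer for two classes of spaces.

**Corollary 4.5.** *Let $X$ be a Banach lattice or a Banach space with property* (S)*, and let $0<\alpha<1$. The following are equivalent:*

(i) *the second-order test is valid for functions on $X$ with locally uniformly continuous gradient;*

(ii) *it is valid for functions on $X$ with $\alpha$-Hölder continuous gradient;*

(iii) *$X$ does not contain $\ell_1$.*

*For Banach lattices, these conditions hold if and only if $X$ is Asplund.*

*Proof.* Clearly (i) implies (ii), and Theorem 4.1 shows that (ii) implies (iii). Under property (S), Theorem 3.5 shows that (iii) implies (i). By a theorem of Lotz, a Banach lattice is Asplund if and only if it does not contain $\ell_1$; see [16, Section 5.4]. For lattices, the remaining implication thus follows from [6, Theorem 4.1]. □

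For general spaces, neither the Asplund property nor the absence of $\ell_1$ characterizes the validity of the test.

**Corollary 4.6.** *For functions with locally uniformly continuous gradient, the second-order test is valid on $JH$ and on $\ell_2$, but not on $JH\times\ell_2$.*

*Proof.* Apply Theorem 3.5, Theorem 3.1 and Theorem 4.1, respectively. □
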